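# A Central Limit Theorem for All Principal Component Scores in Spike Models with Dependent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal component scores plot is read by its shape, so it matters whether high dimensional noise can give the plot a shape of its own. We determine the limiting shape of every scores plot in a model with a fixed number of spikes and equal noise eigenvalues, as sample size and dimension tend to infinity at arbitrary relative rates. The variables may be dependent and non-normal. We assume that linear forms of the standardized data have exponential tails, and that quadratic forms obey the third moment bound satisfied by normal data. Simultaneously for all components, the plot is asymptotically a linear image of the population scores of the spikes plus independent normal noise. For separated spikes, the linear map is an explicit rescaling of each axis. In particular, all scores plots of an isotropic log-concave sample are asymptotically standard normal. When the effective dimension of the noise is much larger than the sample size, the noise eigenvalues need not be equal.

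**Keywords:** Central limit theorem; Data visualization; Dependent variables; Principal component scores; Spike model.

## 1. Introduction

Shen et al. (2012) describe a sequencing study with $n=180$ tissue samples and about $d=1700$ genome positions. The first two principal component scores show three groups, and colouring the raw curves by group reveals a deleted exon. Such a discovery rests on the shape of a point cloud. Shapes seen in high dimension call for caution: when $d/n\to\infty$, even normal data have projections that display any prescribed distribution (Bickel et al., 2018).

Shen et al. (2012) justified the scores plot for normal data with spikes much larger than $d$, through a rescaling factor common to all observations. Hellton & Thoresen (2017) and Jung (2022) treated spikes of order $d$. In these regimes the noise disappears from the leading scores. For weaker spikes it remains visible, and Lee et al. (2010) found the correlation between sample and population scores.

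A correlation does not determine a shape, and it leaves open whether the noise can form groups of its own. Most fixed directions give nearly normal projections (Diaconis & Freedman, 1984; Klartag, 2007). Sample principal directions, however, are selected by the very data that are projected.

Normality of eigenvector entries is known for matrices built from independent entries (Bloemendal et al., 2016; Bourgade & Yau, 2017), and for spike eigenvectors under rotationally invariant noise (Lebeau et al., 2024). For dependent variables, the closest work is that of Fan et al. (2026) and Ma & Misiakiewicz (2026). They prove local laws under concentration of quadratic forms, with $d$ proportional to $n$. These laws bound the eigenvector entries but do not give their distribution.

This paper finds that distribution in spike models whose linear and quadratic forms satisfy Assumption 1 below. The noise contributes only an independent normal blur to the plot. This holds at once for the spikes, the edge of the spectrum and its bulk. With equal noise eigenvalues, the only growth condition is $\min(n,d)\to\infty$. Unequal noise eigenvalues are covered when the effective noise dimension is much larger than $n$.

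The proof studies approximate eigenvectors, as Backhausz & Szegedy (2019) did for random regular graphs. We remove from a score vector its outlying entries and the contribution of the non-normal directions of the population. These parts take only subexponentially many approximate values, so the remainder can be compared with a normal model. The eigenvalue equation then forces the removed parts to vanish, except along the spikes.

## 2. Notations and Assumptions

Let $(X_i,Y_i)$, $i=0,1,\ldots,n$, be independent and identically distributed, with a law that may change with $n$. The index $0$ denotes a generic copy outside the sample. Here $X_i\in\mathbb R^d$, and $Y_i\in[-1,1]$ is any covariate used to colour the points.

Let $\Sigma=E(X_0X_0^T)$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_d>0$ and orthonormal eigenvectors $u_j$. The normalized population scores of observation $i$ form the vector
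$$z_i=(\lambda_j^{-1/2}u_j^TX_i)_{j\le d}.$$
Fix the number $m\ge0$ of spikes, and let $S_i$ contain the first $m$ coordinates of $z_i$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

**Assumption 1.** There is a constant $K$ such that, for all unit vectors $u$ and symmetric matrices $A$,
$$E\exp(|u^Tz_0|/K)\le2,\qquad E|z_0^TAz_0-\operatorname{tr}A|^3\le K^3\|A\|_F^3. \tag{1}$$

No independence is required among the noise variables, or between them and the spikes. Assumption 1 holds for rotations of vectors with independent, centred, uniformly subexponential coordinates, and under a Poincaré inequality for $z_0$ with bounded constant.

It also holds, with a universal $K$, for every centred log-concave distribution. The first bound is then Borell's lemma. The second follows from the inequality $\operatorname{var}(z_0^TAz_0)\le8\|A\|_F^2$ of Letwin (2026) and the equivalence of moments of polynomials (Carbery & Wright, 2001).

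Let $\hat\lambda_j$ and $\hat u_j$ be the ordered eigenvalues and any orthonormal eigenvectors of $n^{-1}\sum_{i=1}^nX_iX_i^T$. For $\hat\lambda_j>0$, put
$$\hat S_{i,j}=\hat\lambda_j^{-1/2}\hat u_j^TX_i,\qquad \alpha_j=\frac1n\sum_{i=1}^n\hat S_{i,j}S_i\in\mathbb R^m .$$

Fix $k$, and let $J$ be a list of $k$ distinct components with positive sample eigenvalues. Let $A_J$ have rows $\alpha_j^T$, $j\in J$. We compare two distributions:

- $\hat P_J$ is the empirical law of $(Y_i,S_i,\hat S_{i,J})$, $i=1,\ldots,n$.
- $P_J$ is the law of $(Y_0,S_0,A_JS_0+N)$ with $A_J$ held fixed. Here $N$ is independent of $(Y_0,S_0)$ and is centred normal, with covariance the positive part of $I-A_JA_J^T$.

Their quadratic Wasserstein distance is denoted by $d_2$.

## 3. Asymptotic Shape of the Scores Plots

Section 3.1 treats noise whose effective dimension greatly exceeds $n$. Section 3.2 allows the sample size to grow at any rate.

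### 3.1. High Dimension, Low Sample Size Analysis

Let $\sigma^2=\sum_{j>m}\lambda_j^2$. The effective dimension of the noise is $\sigma^2/\lambda_{m+1}^2$. Given signal strengths $\gamma_1,\ldots,\gamma_m$, put $\rho_j=(1-\gamma_j^{-2})^{1/2}$ if $j\le m$ and $\gamma_j>1$, and $\rho_j=0$ otherwise.

**Theorem 1.** *Under Assumption 1, suppose that $n\to\infty$ and $n\lambda_{m+1}^2/\sigma^2\to0$. Let $\gamma_j=n^{1/2}\lambda_j/\sigma$. Then, in probability,*
$$\max_Jd_2(\hat P_J,P_J)\to0,\qquad \max_j\big|\,|\alpha_j|-\rho_j\big|\to0. \tag{2}$$
*Moreover, for $j,l\le m$,*
$$\alpha_{j,l}\to0\ \text{ in probability whenever }\ \liminf\frac{|\gamma_l-\gamma_j|}{1+\gamma_j}>0. \tag{3}$$

*Remark 1.* Suppose that the spikes are separated as in (3). After a choice of signs, the plot has the empirical distribution of a sample with coordinates
$$\rho_jS_{0,j}+(1-\rho_j^2)^{1/2}N_j,$$
where the $N_j$ are independent standard normal variables and the first term is absent for $j>m$. Noise can therefore blur or hide groups, but every limiting departure from normality comes from the population scores. Since the convergence is in $d_2$, a vanishing fraction of the points cannot carry a positive share of the variance of any component.

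*Remark 2.* If the noise eigenvalues are of order one, the condition of Theorem 1 is $d/n\to\infty$. The scores of a separated spike are then consistent in mean square exactly when $\lambda_j\gg(d/n)^{1/2}$. The sample size may grow arbitrarily slowly, but fixed $n$ is not covered.

### 3.2. Growing Sample Size Analysis

**Theorem 2.** *Under Assumption 1, suppose that $\lambda_{m+1}=\cdots=\lambda_d=1$ and $\min(n,d)\to\infty$. Then (2) and (3) hold with $\gamma_j=(\lambda_j-1)(n/d)^{1/2}$.*

Taking $m=0$ gives a central limit theorem for convex bodies along sample principal directions.

**Corollary 1.** *Let $X_0$ be log-concave, with mean zero and identity covariance. As $\min(n,d)\to\infty$, the empirical law of $\hat S_{i,J}$, $i=1,\ldots,n$, converges in probability to $N(0,I_k)$ in $d_2$, simultaneously for all $J$.*

*Remark 3.* Three simple examples show why the conditions of Theorem 2 appear.

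- If $d$ is fixed and the data are uniform on a cube, no projection is normal.
- A normal vector times an independent, bounded, nonconstant scale satisfies only the first bound in (1). For $d/n\to0$, its scores show the same non-normal scale mixture.
- If the noise eigenvalues are distinct and $n$ grows fast enough, sample components recover individual noise coordinates, which need not be normal.

*Remark 4.* We have not assumed that $X_0$ has mean zero. When it does, append a constant variable as an extra spike and let its value tend to infinity. The remaining score vectors converge to those of the sample-centred data. Thus both theorems also hold after sample centring, for components with simple sample eigenvalues.

## Appendix

We first give four lemmas. They lead to a proposition on approximate solutions of the eigenvalue equation, from which both theorems follow.

Let $Z$ have rows $z_i^T$, let $S$ be its first $m$ columns, and let $Z_T$ contain its rows in $T$. We identify $\mathbb R^m$ with the span of $e_1,\ldots,e_m$ in $\mathbb R^d$. For vectors indexed by observations, $\langle v,v'\rangle_n=v^Tv'/n$, and $o(1)$ refers to the corresponding norm $\|\cdot\|_n$. Constants $C,c$ do not depend on $n$.

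By duality and (1), every complex random variable $f$ satisfies
$$|E(z_0f)|^2\le E|f|^2,\qquad \|E\{(z_0z_0^T-I)f\}\|_F^2\le K^2E|f|^2. \tag{A1}$$

The first lemma follows the method of Adamczak et al. (2010). Put $\phi(s)=s^{1/2}\log(en/s)$.

**Lemma 1.** *Let $D$ be deterministic and symmetric, and let $Q$ be $ZDZ^T$ with its diagonal removed. With probability tending to one, every nonempty $T$ satisfies $\|Q_{TT}\|\le C\phi(|T|)\|Z_TD\|$.*

*Proof.* Let $T_1,T_2$ be disjoint sets of size at most $s$, and let $x$ be a unit vector supported on $T_2$. Given $Z_{T_2}$, the first bound in (1) yields
$$\operatorname{pr}\Big\{\sum_{i\in T_1}|(Qx)_i|>Kt\|Z_{T_2}D\|\Big\}\le2^se^{-t}.$$
Take $t=6s\log(en/s)$. Sum over $s$, over the pairs of sets, and over a $1/2$-net of at most $5^s$ vectors. The total is at most $\sum_s(en/s)^{-s}\to0$.

For a uniformly random subset $I$, we have $x^TQx'=4E_I(x_I^TQx'_{I^c})$. Hence all $x,x'$ supported on at most $s$ points of $T$ satisfy
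$$|x^TQx'|\le Cs\log(en/s)\,\|Z_TD\|\,|x|_\infty|x'|.$$
For a unit vector $x$ supported on $T$, let $x^{(l)}$ retain the coordinates of ranks $2^l,\ldots,2^{l+1}-1$ in absolute size. Then $|x^{(l)}|_\infty\le2^{-l/2}$ and
$$x^TQx=\sum_lx^{(l)T}Q\Big(x^{(l)}+2\sum_{l'<l}x^{(l')}\Big).$$
The sum is at most $C\|Z_TD\|\sum_{2^l\le|T|}\phi(2^l)$ in absolute value, which gives the claim. ∎

The next lemma shows that few directions account for all non-normality. The vector $F$ in its proof comes from non-Gaussian component analysis (Blanchard et al., 2006). The packing argument is the one used for the dual Sudakov inequality (Ledoux & Talagrand, 1991).

**Lemma 2.** *Let $d\to\infty$. There is a set $\mathcal N$ of unit vectors, containing the coordinate vectors and with $\log|\mathcal N|=o(d)$, with the following property. If $u,r,\theta$ are bounded, $u^Tr\to0$ and $\max_{w\in\mathcal N}|w^Tr|\to0$, then*
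$$Ee^{\mathrm i(u+r)^Tz_0+\mathrm i\theta Y_0}-e^{-|r|^2/2}Ee^{\mathrm iu^Tz_0+\mathrm i\theta Y_0}\to0.$$

*Proof.* Fix $\theta$, and put
$$F(u)=E\{(z_0-\mathrm iu)e^{\mathrm iu^Tz_0+\mathrm i\theta Y_0}\}.$$
By (A1), $|F(u)|\le1+|u|$, and the Jacobian of $F$ has Frobenius norm at most $K+|u|$.

Fix $A$ and $M$. Let $|u|\le A$ and $\zeta\sim N(0,M^2I/d)$. The Gaussian Poincaré inequality shows that $F(u+\zeta)$ has total variance $O(1/d)$. Its mean is
$$E\big[\{(1+M^2/d)z_0-\mathrm iu\}\,e^{-M^2|z_0|^2/(2d)}\,e^{\mathrm iu^Tz_0+\mathrm i\theta Y_0}\big].$$
Since $|z_0|^2/d\to1$ in probability, (A1) shows that this equals $e^{-M^2/2}F(u)+o(1)$, uniformly in $u$.

Thus, for large $d$, the set $\Omega_u=\{x:|e^{M^2/2}F(x)-F(u)|\le\epsilon\}$ contains $u+\zeta$ with probability at least $1/2$. The Cauchy–Schwarz inequality, applied to the likelihood ratio of the shift, gives
$$\operatorname{pr}(\zeta\in\Omega_u)\ge\tfrac14e^{-dA^2/M^2}.$$
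Values of $F(u)$ more than $2\epsilon$ apart have disjoint sets $\Omega_u$. As $M$ is arbitrary, $\{F(u):|u|\le A\}$ has a $2\epsilon$-net with $e^{o(d)}$ points.

Let $\epsilon\to0$ and $A\to\infty$ slowly, and let $\theta$ range over a slowly refining and expanding grid. Let $\mathcal N$ consist of the coordinate vectors and the normalized real and imaginary parts of the net points. Since $F$ is Lipschitz in $\theta$, we get $r^TF\to0$ uniformly over bounded $u,\theta$. Finally, $\psi(t)=Ee^{\mathrm i(u+tr)^Tz_0+\mathrm i\theta Y_0}$ satisfies
$$\psi'(t)=\mathrm ir^TF(u+tr)-r^T(u+tr)\psi(t)=-t|r|^2\psi(t)+o(1).$$
Integrating over $[0,1]$ completes the proof. ∎

Choose $\delta_d\to0$ so slowly that $\delta_d^{-3}\log|\mathcal N|=o(d)$. Suppose we are given a subspace and a fixed number of bounded vectors $\beta$. Following Frieze & Kannan (1999), adjoin elements of $\mathcal N$ to the subspace until the component $r$ of each $\beta$ orthogonal to it satisfies
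$$\max_{w\in\mathcal N}|w^Tr|\le\delta_d. \tag{A2}$$
Each step lowers some $|r|^2$ by at least $\delta_d^2$, so at most $\delta_d^{-3}$ steps are needed. We call $\beta=w+r$ the *splitting* of $\beta$. If the initial subspace is fixed and has bounded dimension, all possible $w$ lie within $o(1)$ of a fixed set of $e^{o(d)}$ points.

The third lemma is an exponential, min-max form of Lindeberg replacement. Its reduction to finitely many coordinates of a row is in the spirit of Montanari & Saeed (2022).

Let $\mathcal A$ and $\mathcal B$ have at most $e^{C_0n'}$ elements. For $t\le n'$, let $\xi_t$ and $\tilde\xi_t$ be random functions from $\mathcal A\times\mathcal B$ to $[-M,M]$. The $\xi_t$ are adapted to a filtration $(\mathcal F_t)$, and the $\tilde\xi_t$ are independent of it and of each other.

Call $t$ *$(R,\delta)$-good* if the following holds at every choice of $R$ arguments: the joint law of the values of $\xi_t$ given $\mathcal F_{t-1}$ is within $\delta$ of that for $\tilde\xi_t$, in the bounded Lipschitz metric. Put
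$$\Phi(\xi)=\min_{x\in\mathcal A}\max_{x'\in\mathcal B}\frac1{n'}\sum_t\xi_t(x,x').$$

**Lemma 3.** *For each $\epsilon>0$ there are $R,\delta,c>0$, depending only on $\epsilon,C_0,M$, such that*
$$\operatorname{pr}\{|\Phi(\xi)-E\Phi(\tilde\xi)|>\epsilon,\ \text{all }t\text{ are }(R,\delta)\text{-good}\}\le2e^{-cn'}.$$

*Proof.* Let $h=4C_0/\epsilon$ and
$$\Psi(U)=-h^{-1}\log\sum_x\Big\{\sum_{x'}e^{hU(x,x')}\Big\}^{-1}.$$
Then $\Psi(U)$ is within $\epsilon n'/4$ of $\min\max U$. Moreover,
$$\Psi(U+\xi)-\Psi(U)=-h^{-1}\log E_x\big[\{E_{x'\mid x}e^{h\xi(x,x')}\}^{-1}\big]$$
for probability weights determined by $U$.

Replace each of the two expectations by an average over $R^{1/2}$ independent draws. The mean absolute error is at most $CR^{-1/4}$, uniformly in $U$ and $\xi$. The result is a bounded Lipschitz function of $R$ values of $\xi$.

Take $U=\sum_{s<t}\xi_s+\sum_{s>t}\tilde\xi_s$ and $|\theta|\le1$. Given $\epsilon'>0$, choose $R$ large and then $\delta$ small. When $t$ is good, the conditional mean of $e^{\theta\Psi(U+\xi_t)}$ is then at most $e^{\epsilon'}$ times that of $e^{\theta\Psi(U+\tilde\xi_t)}$.

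Goodness of $t$ is $\mathcal F_{t-1}$-measurable, so we may replace the rows in the order $t=n',\ldots,1$. Applying the bounded differences inequality to the $\tilde\xi_t$ gives
$$E\big(e^{\theta\{\Psi(\sum\xi_t)-E\Psi(\sum\tilde\xi_t)\}};\ \text{all }t\text{ good}\big)\le e^{n'(\epsilon'+\theta^2M^2/2)}.$$
Choose $|\theta|$ small, then $\epsilon'$ smaller, and use Markov's inequality with both signs of $\theta$. ∎

The last lemma describes approximate solutions in the normal models. Let $\tilde W$ be one of two matrices:

- an $n\times n$ Gaussian orthogonal ensemble matrix with off-diagonal variance $1/n$;
- $GG^T/n$, where $G$ is $n\times d$ standard normal and $d/n\to y\in(0,\infty)$.

Let $\tilde g(\omega)$ be the integral of $(\omega-x)^{-1}$ against the limiting eigenvalue law. Let $\mu_1,\ldots,\mu_k$ be real numbers that are not atoms of this law.

Let the labels $(Y_i,\ell_i)\in[-1,1]\times\mathbb R^p$ be independent and identically distributed, and independent of the matrix. Assume $E|\ell_i|^4\le C$ and $E(\ell_i\ell_i^T)\to I$. Write $\ell$ for the matrix with rows $\ell_i^T$.

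**Lemma 4.** *Suppose that random vectors $b_1,\ldots,b_k$ satisfy $\|b_l\|_n\le C$ and*
$$(\mu_l-\tilde W)b_l=\ell f_l+q_l+Gq_l'+o_p(1).$$
*Here $f_l$ is fixed, $n^{-1}\sum_i|q_{l,i}|\to0$ in probability, and $q_l'$ lies in a bounded deterministic set of $e^{o(n)}$ points. The term $Gq_l'$ is absent in the first model.*

*Suppose also that the empirical law of $(Y_i,\ell_i,b_{1,i},\ldots,b_{k,i})$ converges weakly, in probability, to the law of $(Y_0,\ell_0,V)$. Then the limits $\kappa_l=\lim_{\eta\downarrow0}\tilde g(\mu_l+\mathrm i\eta)f_l$ exist and are real. The vector $(V_l-\kappa_l^T\ell_0)_{l\le k}$ is centred normal and independent of $(Y_0,\ell_0)$.*

*Proof.* Condition on the labels. The equation bounds $\|q_l\|_n$. Discard the entries of $q_l$ smaller than one in absolute value, and round the others. We may then assume that $q_l$ lies in a deterministic set of $e^{o(n)}$ vectors, each with $o(n)$ nonzero entries.

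Let $R=(\omega-\tilde W)^{-1}$, with $\omega$ fixed and nonreal. Uniformly over any $e^{o(n)}$ bounded deterministic choices of the vectors,
$$\langle x,Rx'\rangle_n=\tilde g(\omega)\langle x,x'\rangle_n+o_p(1),\qquad \langle x,RGq'\rangle_n=o_p(1). \tag{A3}$$
To see this, replace $(\tilde W,G)$ by $(O\tilde WO^T,OG)$, with $O$ a uniform rotation. On the event $\|G\|\le Cn^{1/2}$, both forms are Lipschitz in $O$, with means $n^{-1}\operatorname{tr}(R)\langle x,x'\rangle_n$ and $0$. Concentration on the rotation group (Milman & Schechtman, 1986) gives exponentially small deviation probabilities.

Take $\omega=\mu_l+\mathrm i\eta$, so that
$$b_l=R(\ell f_l+q_l+Gq_l'+\mathrm i\eta b_l)+o_p(1).$$
Pair this with a bounded continuous function $\chi$ of the labels. By (A3),
$$E(\chi V_l)=\tilde g(\omega)E(\chi f_l^T\ell_0)+O\{(\eta|\operatorname{Im}\tilde g(\omega)|)^{1/2}\}.$$
The error vanishes as $\eta\downarrow0$, because $\mu_l$ is not an atom. Hence $\kappa_l$ exists and $E(V_l\mid Y_0,\ell_0)=\kappa_l^T\ell_0$.

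For normality, fix $\eta$ and a choice of all the $q_l,q_l'$. Let $h_l(x)=1(|x-\mu_l|>\eta)/(\mu_l-x)$. Let $\mathcal V$ be spanned by the eigenvectors of $\tilde W$ with eigenvalues within $\eta$ of some $\mu_l$, together with the $k$ vectors $h_l(\tilde W)(\ell f_l+q_l+Gq_l')$. For the correct choice, each $b_l$ is within $o_p(1)$ of $\mathcal V$. Also $\dim(\mathcal V)/n$ is small when $\eta$ is small, on an event that depends only on the eigenvalues and has probability tending to one.

Let $\Pi$ project onto the span of the $q_l$ and the columns of $\ell$. Rotations fixing this span preserve the law of $\mathcal V$. Given the eigenvalues and its dimension, $(I-\Pi)\mathcal V$ is therefore a uniform subspace of the range of $I-\Pi$.

Fix $\epsilon$ and finitely many bounded Lipschitz functions $\chi,\varphi$, and let $N_0$ be standard normal. Use concentration on the sphere and a net, as in the proof of Dvoretzky's theorem. For small $\eta$, except with probability $e^{-cn}$, every $x\in(I-\Pi)\mathcal V$ with $\|x\|_n\le C$ satisfies
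$$\Big|\frac1n\sum_i\chi(Y_i,\ell_i)\{\varphi(x_i)-E\varphi(\|x\|_nN_0)\}\Big|\le\epsilon .$$
A union bound covers all choices of the $q_l,q_l'$.

Fix $\theta\in\mathbb R^k$. Outside $o(n)$ coordinates, $\Pi\sum_l\theta_lb_l$ equals $\ell\kappa$ for some $\kappa$. The moment conditions on $\ell_i$ keep $\kappa$ in a fixed compact set. Pass to the limit, and then use compactness as $\epsilon\to0$ and the family of test functions grows. This gives a $\kappa$ for which $\theta^TV-\kappa^T\ell_0$ is centred normal and independent of the labels. The conditional mean identifies $\kappa=\sum_l\theta_l\kappa_l$, and the Cramér–Wold device finishes the proof. ∎

We now return to the data. When $d/n\to\infty$, Theorem 2 follows from Theorem 1, because the two definitions of $\gamma_j$ differ by $o(1+\gamma_j)$. Passing to subsequences leaves three cases.

- **Case I:** the setting of Theorem 1. Put $D=\sigma^{-1}\operatorname{diag}(0,\ldots,0,\lambda_{m+1},\ldots,\lambda_d)$ and $W=n^{-1/2}\{ZDZ^T-\operatorname{tr}(D)I\}$.
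- **Case II:** the setting of Theorem 2, with $d/n\to y\in(0,\infty)$.
- **Case III:** the setting of Theorem 2, with $d/n\to0$.

In Cases II and III, put $D=I$. Let $W$ be $(nd)^{-1/2}\{ZZ^T-(n+d)I\}$ restricted to the column space of $Z$.

We may assume that the law of $(Y_0,S_0)$ converges, and we use the same symbols for its limit. Let $g$ be the Stieltjes transform of the semicircle law on $[-2,2]$, extended continuously to the real line from above. Thus $g(\mu)+1/g(\mu)=\mu$.

**Proposition 1.** *In each case, every subsequence has a further subsequence along which the following statements hold almost surely.*

*(i) We have $\|W\|=O(1)$ and $\limsup\lambda_{\max}(W)\le2$.*

*(ii) Let $c_l\in\mathbb R^m$ and $\mu_l\ge\liminf\lambda_{\min}(W)$. Suppose that, along some subsequence, vectors $v_1,\ldots,v_k$ in the domain of $W$ satisfy*
$$\|v_l\|_n=O(1),\qquad (\mu_l-W)v_l=Sc_l+o(1). \tag{A4}$$
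*Then each $g(\mu_l)c_l$ is real. Along a further subsequence, the empirical law of $(Y_i,S_i,v_{1,i},\ldots,v_{k,i})$ converges in $d_2$ to the law of*
$$\big(Y_0,\ S_0,\ \{g(\mu_l)c_l^TS_0+N_l\}_{l\le k}\big),$$
*where $N$ is centred normal and independent of $(Y_0,S_0)$.*

*Proof.* We use countably many statements that hold with probability tending to one. They include laws of large numbers for $(Y_i,S_i)$ and its moments. Choose the subsequence so that almost surely each holds eventually, and fix such a realization whenever solutions of (A4) are discussed. Steps 1–5 treat Cases I and II, and Step 6 treats Case III.

*Step 1: norm bounds.* In Case I, $\|D\|_F=1$ and $n\|D\|^2\to0$. Put $H=ZD^2Z^T$. By (1) and a union bound, $\max_i|H_{ii}-1|\to0$ and $\max_i|W_{ii}|\to0$. Lemma 1 applied to $D^2$ bounds the off-diagonal part of $H$ by $Cn^{1/2}\|D\|\,\|H\|^{1/2}$. Applying the lemma next to $D$, we obtain
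$$\|H-I\|\to0,\qquad \|W_{TT}\|\le Cn^{-1/2}\phi(|T|)+o(1)\quad\text{for all }T. \tag{A5}$$

The strictly lower triangular part $L$ of $W$ also has bounded norm. Indeed, cut it into dyadic rectangles. Those of level $l$ lie in disjoint diagonal blocks, and Lemma 1 bounds their joint norm by $C(l+1)2^{-l/2}$.

In Cases II and III, (1) gives $\max_i\big||z_i|^2-d\big|=o\{(nd)^{1/2}\}$. In Case II, Lemma 1 therefore gives
$$\|Z\|\le Cn^{1/2},\qquad \|n^{-1}Z_TZ_T^T-yI\|\to0\quad\text{when }|T|=o(n). \tag{A6}$$

We also use a result of Chafaï & Tikhomirov (2018) for centred isotropic rows. Suppose there are functions $f_1,f_2\to0$ such that every orthogonal projection $P$ of rank $s$ satisfies
$$\operatorname{pr}(|Pz_0|^2-s\ge t)\le f_1(s)s/t^2\quad\text{for }t\ge f_2(s)s.$$
Then the largest eigenvalue of $Z^TZ/n$ tends in probability to $(1+y^{1/2})^2$. If $y<1$, the smallest tends to $(1-y^{1/2})^2$.

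By (1), the condition holds with $f_1(s)=K^3s^{-1/4}$ and $f_2(s)=s^{-1/4}$. Independent random signs centre the rows without changing $Z^TZ$. This proves (i) in Case II.

*Step 2: a central limit theorem for the rows in Case I.* Let $\ell_0=(Y_0,B^Tz_0)$, where $B$ is deterministic with a fixed number of unit columns. Put $k_j=z_0^TDz_j$, and let $E_0$ average over observation $0$. Fix $A$ and $\epsilon$.

We claim that, on $\{\|H\|\le2\}$ and outside an event of probability $e^{-n}$,
$$\Big|E_0\exp\Big(\mathrm i\theta^T\ell_0+\frac{\mathrm i}{n^{1/2}}\sum_{j<t}x_jk_j\Big)-E_0(e^{\mathrm i\theta^T\ell_0})\exp\Big(-\frac1{2n}\sum_{j<t}x_j^2\Big)\Big|\le C_A\epsilon^{1/2} \tag{A7}$$
for all $t$, $|\theta|\le A$ and $|x|_\infty\le A$, once $n$ is large.

For a fixed function $f$ of observation $0$ with $|f|\le1$, (A1) gives $E|E_0(k_jf)|^2\le\|D\|^2=o(1/n)$. Also,
$$E_0\{(k_j^2-1)f\}=(H_{jj}-1)E_0f+z_j^TD\,E_0\{(z_0z_0^T-I)f\}\,Dz_j.$$
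By (1) and (A1), this has $L^2$ norm $O(\|D\|)$.

Fix $x$ and $\theta$, and start with $f_0=e^{\mathrm i\theta^T\ell_0}$. Reject the index $j$ if
$$n^{1/2}|E_0(k_jf_{j-1})|+|E_0\{(k_j^2-1)f_{j-1}\}|>\epsilon,$$
and in that event put $f_j=f_{j-1}$. Otherwise put $f_j=f_{j-1}\exp(\mathrm ix_jk_j/n^{1/2})$.

Given the past, rejection has probability at most some $p_n\to0$. More than $\epsilon n$ rejections therefore have probability at most $2^np_n^{\epsilon n}$. This permits a union bound over an $\epsilon$-grid of values of $(x,\theta)$, which has $e^{O(n)}$ points.

On $\{\|H\|\le2\}$ we have $E_0|k_j|^3\le C$. At each accepted index, Taylor expansion gives
$$E_0f_j=\{1-x_j^2/(2n)\}E_0f_{j-1}+O(\epsilon/n+n^{-3/2}).$$
Every vector $x'$ satisfies $E_0(n^{-1/2}\sum_jx_j'k_j)^2\le2\|x'\|_n^2$. Restoring the rejected terms and leaving the grid thus costs $O(\epsilon^{1/2})$. This proves (A7).

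*Step 3: separating the exceptional parts.* Pass to a subsequence on which the empirical law of the solutions of (A4) converges weakly. Let $T$ be the set where $\sum_lv_{l,i}^2$ exceeds a level tending to infinity sufficiently slowly. Then $|T|=o(n)$. Write $v_l=a_l+b_l$, with $a_l$ supported on $T$ and $b_l$ on $T^c$. The squares of the entries of $b_l$ are uniformly integrable under the empirical law.

In Case I, put $c_l'=n^{-1/2}DZ^Ta_l$ and $w_l=c_l+c_l'$. Then
$$(\mu_l-W)b_l=Zw_l+o(1)\quad\text{on }T^c. \tag{A8}$$

In Case II, put $\bar\mu_l=1+y+y^{1/2}\mu_l$ and $\bar c_l=y^{1/2}c_l$. Put also $c_l'=Z^Ta_l/n$ and $\beta_l=Z^Tv_l/n+\bar c_l$. Equation (A4) becomes $Z\beta_l=\bar\mu_lv_l+o(1)$. Split $\beta_l=w_l+r_l$, starting from the span of $e_1,\ldots,e_m$ and the $z_i$, $i\in T$. Then
$$\bar\mu_lb_l-Zr_l=Zw_l+o(1)\quad\text{on }T^c,\qquad Z^Tb_l/n-r_l=w_l-\bar c_l-c_l'. \tag{A9}$$
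The limiting law of $GG^T/n$ has an atom only when $y<1$, at zero. Step 1 shows that $\bar\mu_l>0$ in that case.

In both cases, let the columns of $B$ be an orthonormal basis of the span of $e_1,\ldots,e_m$ and all the $w_l,c_l'$, beginning with $e_1,\ldots,e_m$. Along a subsequence, $B$ has a fixed number $p$ of columns and the coordinates of these vectors converge. Put $f_l=\lim B^Tw_l$. We may also assume that the empirical law of $(Y_i,B^Tz_i,b_{1,i},\ldots,b_{k,i})$, $i\notin T$, converges weakly to a law $\nu$.

*Step 4: the law $\nu$ has the form given in Lemma 4.* The pair $(T,B)$ depends on the data, so we prove a comparison that is uniform over such pairs.

For each $T$, consider the spaces spanned by $e_1,\ldots,e_m$, the vectors $Dz_i$ with $i\in T$, and, in Case II, at most $\delta_d^{-3}$ elements of $\mathcal N$. On the unit sphere of such a space of dimension $s$, take a net of mesh $s/n$. Call $(T,B)$ *admissible* if the $p$ columns of $B$ lie in one of these nets.

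For small $\tau$, there are at most $\exp\{C\tau\log(1/\tau)n+o(n)\}$ admissible pairs with $|T|\le\tau n$. Those with a given $T$ depend only on the observations in $T$. By (A5) and (A6), the map $x\mapsto(Zx)_{T^c}$ is uniformly bounded on these spaces, from $|\cdot|$ to $\|\cdot\|_n$. We may therefore replace the $B$ of Step 3 by an admissible one, with error $o(1)$.

In Case II, let $\mathcal U$ be the set of vectors $r\perp B$ that satisfy $|r|\le C$ and (A2). Define a criterion $\Phi(T,B)$ by minimizing over vectors $b_l$ on $T^c$ with $\|b_l\|_n\le C$ and $|b_l|_\infty\le M$, and in Case II also over $r_l\in\mathcal U$. The quantity minimized is the largest of the following, with averages taken over $T^c$:

- the average absolute residuals in (A8), or in the first equation of (A9), with $ZBf_l$ in place of $Zw_l$;
- the absolute differences between the averages of finitely many bounded Lipschitz functions of $(Y_i,B^Tz_i,b_{1,i},\ldots,b_{k,i})$ and prescribed targets;
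- in Case II, the quantities $\max_{r'\in\mathcal U}\{\operatorname{ave}_i(b_{l,i}z_i^Tr')-r_l^Tr'\}$.

We use rational parameters and a countable convergence-determining family of test functions, so there are countably many criteria.

Define $\tilde\Phi(T,B)$ in the same way in a normal model. Its labels are fresh copies of $(Y_0,B^Tz_0)$. In Case I, the off-diagonal entries of $W$ are replaced by independent $N(0,1/n)$ variables, symmetrically. In Case II, $Zr$ is replaced by $Gr$ for $r\in\mathcal U$. The normal variables are independent of the labels.

Each criterion is a min-max of an average of row terms. An average absolute residual is a maximum over $b'\in[-1,1]^{T^c}$. In Case I we neglect the diagonal of $W$ and use
$$b'^TWb=\sum_t\{b_t'(Lb)_t+b_t(Lb')_t\}.$$
By Step 1, the average square of the row terms is bounded uniformly over all arguments and admissible pairs. The same holds in expectation in the normal model. With arbitrarily small error, we may therefore restrict the arguments to nets of size $e^{O(n)}$ and truncate the row terms at a constant level.

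Condition on the observations in $T$. For large $n$, all rows are good in the sense of Lemma 3, uniformly in $B$. In Case II this follows from Lemma 2 and Lévy's continuity theorem. In Case I it follows in the same way from (A7), applied to $T^c$, on $\{\|H\|\le2\}$ and outside an event of probability $e^{-n}$.

The exponent in Lemma 3 does not depend on $\tau$. Hence, for each criterion and each $\epsilon$, there is a $\tau>0$ such that, with probability tending to one,
$$|\Phi(T,B)-E\tilde\Phi(T,B)|\le\epsilon\quad\text{for all admissible pairs with }|T|\le\tau n. \tag{A10}$$
Here the expectation is over the normal model only.

Return to the pair from Step 3. Truncating its $b_l$ at a high level $M$ changes them little in $\|\cdot\|_n$. We can thus choose criteria with increasingly many test functions, and increasingly accurate parameters and targets, whose values at this pair are asymptotically as small as we wish. By (A10), the same is true of $E\tilde\Phi$. A diagonal choice yields minimizers in the normal model whose residuals tend to zero and whose empirical laws tend to $\nu$, in probability.

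In Case I, these minimizers satisfy the hypotheses of Lemma 4. In Case II, put $q_l'=r_l-G^Tb_l/n$. This vector is bounded, and $\max_{r'\in\mathcal U}|r'^Tq_l'|\to0$. Split it, starting from the span of $B$. A fixed multiple of its remainder $r$ lies in $\mathcal U$, so $|r|^2=r^Tq_l'\to0$. Thus $q_l'$ is within $o_p(1)$ of a fixed set of $e^{o(n)}$ points. Substitution gives
$$(\bar\mu_l-GG^T/n)b_l=\ell f_l+q_l+Gq_l'+o_p(1),$$
where the average absolute entry of $q_l$ tends to zero. Lemma 4 applies again, with the points $\bar\mu_l$.

*Step 5: the exceptional parts vanish.* Drop the index $l$, and identify $w,c,c'$ with their limiting coordinates in the basis $B$. Along a subsequence, $\|a\|_n^2\to\Delta$. By uniform integrability and Step 4,
$$B^TZ^Tb/n\to\kappa,$$
where $\kappa$ is the vector in Lemma 4. Also $\langle a,Sc\rangle_n\to0$, because $|T|=o(n)$ and the empirical fourth moments of $S$ are bounded.

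In Case I, $\kappa=g(\mu)(c+c')$ and $c'\perp c$. By (A5), $|c'|^2=\Delta$ and $\langle a,Wa\rangle_n\to0$. Pairing (A4) with $a$ gives
$$\mu\Delta=c'^T\kappa=g(\mu)\Delta.$$
Since $\mu-g(\mu)=1/g(\mu)\ne0$, we have $\Delta=0$. Hence $c'=0$ and $\kappa=g(\mu)c$, which is (ii).

In particular, the leading eigenvector of $W$ has uniformly integrable squared entries. Apply the comparison of Step 4, with $T$ empty, to
$$\max\{\langle b,Wb\rangle_n:\|b\|_n\le1,\ |b|_\infty\le M\}.$$
Its value in the normal model is at most $2+o_p(1)$. Letting $M\to\infty$ proves (i) in Case I.

In Case II, (A6) gives $|c'|^2=y\Delta$, and $c'\perp\bar c$. Take coordinates in the second equation of (A9), and pair $Z\beta=\bar\mu v+o(1)$ with $a$. This gives
$$w-\kappa=\bar c+c',\qquad c'^Tw=\bar\mu\Delta. \tag{A11}$$

The boundary value $\tilde g=\tilde g(\bar\mu+\mathrm i0)$ is finite unless $y=1$ and $\bar\mu=0$. In that exceptional case, the existence of $\kappa$ forces $w=\kappa=0$. Then (A11) gives $\bar c=c'=0$, so $\Delta=0$ and (ii) holds.

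Otherwise $\kappa=\tilde gw$, and (A11) gives $(1-\tilde g)\bar\mu\Delta=y\Delta$. The Marchenko–Pastur equation is
$$\bar\mu\tilde g(1-\tilde g)=1-\tilde g+y\tilde g.$$
If $\Delta>0$, these two equations force $\tilde g=1$ and $y=0$, a contradiction. So $\Delta=0$ and $\kappa=h\bar c$, where $h=\tilde g/(1-\tilde g)$. In the upper half-plane, the same equation reads $\omega-1-y=1/h+yh$, with $h\to0$ at infinity. Hence $y^{1/2}h=g(\mu)$ and $\kappa=g(\mu)c$, which is (ii).

*Step 6: Case III.* Put $W'=(nd)^{-1/2}(Z^TZ-nI)$ and $M_n=(n/d)^{1/8}$. Lemma 1 gives, for all $T$,
$$\|Z_T\|^2\le o\{(nd)^{1/2}\}+C\phi(|T|)^2.$$
For a unit vector $u$, take $T=\{i:|u^Tz_i|>M_n\}$. If $|T|\le d$, the last term is $o\{(nd)^{1/2}\}$. If $|T|>d$, it is at most $|T|M_n^2/2\le\|Z_T\|^2/2$. In both cases
$$\sum_{i\in T}(u^Tz_i)^2=o\{(nd)^{1/2}\},$$
uniformly in $u$. By (1), the expectation of this sum obeys the same bound.

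We may therefore discard products $(u^Tz_i)(u'^Tz_i)$ with a factor exceeding $M_n$, and apply Bernstein's inequality to the rest. Fix $\tau$ and $\epsilon$, and consider a deterministic family of at most $e^{\tau d}$ triples $(T,u,u')$, with $|T|\le\epsilon n$ and unit $u,u'$. We obtain
$$\max\,(nd)^{-1/2}\Big|\sum_{i\in T}u^T(z_iz_i^T-I)u'\Big|\le C(\epsilon\tau)^{1/2}+o_p(1). \tag{A12}$$
Taking nets shows that $\|W'\|\le C$. Thus $n^{-1/2}Z$ is asymptotically an isometry. For $v=Z\beta$, equation (A4) becomes $|(\mu-W')\beta-c|\to0$.

Divide the observations into $d$ groups $I_t$ of nearly equal size. For bounded vectors with splittings $\beta=w+r$ and $\beta'=w'+r'$, started from the zero subspace, put
$$\xi_t(\beta,\beta')=\beta^TQ_t\beta'-w^TQ_tw',\qquad Q_t=(d/n)^{1/2}\sum_{i\in I_t}(z_iz_i^T-I).$$
By (A12), $w^TW'w'\to0$ uniformly. Hence $d^{-1}\sum_t\xi_t=\beta^TW'\beta'+o_p(1)$.

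By (A12) with nets, any $\epsilon d$ groups contribute at most $C\epsilon^{1/2}+o_p(1)$ to this average. So $d^{-1}\sum_t|\xi_t|\le C$, and truncating the $\xi_t$ at a high constant level causes a uniformly small error.

Define $\tilde\xi_t$ by replacing the $Q_t$ by independent Gaussian orthogonal ensemble matrices with off-diagonal variance one. Their average $\tilde W$ has off-diagonal variance $1/d$. The same estimates hold for it by normal tail bounds.

The summands of $\xi_t$ are centred versions of
$$(r^Tz_i)(\beta'^Tz_i)+(w^Tz_i)(r'^Tz_i).$$
Every fourth moment entering their covariances contains a projection on a remainder satisfying (A2). By Lemma 2, that projection is asymptotically centred normal and independent of the projections orthogonal to it. With (1), this shows that the covariances equal those of the $\tilde\xi_t$ up to $o(1)$. Since $n/d\to\infty$, Lyapunov's theorem makes all $t$ good.

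Lemma 3, with $n'=d$ and nets of the relevant balls, now transfers min-max values from $\tilde W$ to $W'$. Applied to $\max_{|\beta|\le1}\beta^TW'\beta$, it proves (i).

For (ii), suppose that $|\beta|\le C$ and $|(\mu-\tilde W)\beta-c|\le\eta$. Using (A3) in dimension $d$, with $\omega=\mu+\mathrm i\eta$, we get
$$\max_{w\in\mathcal N}|w^T\beta-g(\omega)w^Tc|\le C\eta^{1/2}+o_p(1).$$
Now minimize $|(\mu-\tilde W)\beta-c|$ over those $|\beta|\le C$ with $\max_{w\in\mathcal N}|w^T\{\beta-g(\mu)c\}|\ge\epsilon$. By the last display, the minimum is bounded away from zero, with a bound that is uniform for bounded $\mu,c$. This min-max bound transfers to $W'$ for all rational $\mu,c,\epsilon$.

Every solution of (A4) therefore satisfies
$$\max_{w\in\mathcal N}|w^T\{\beta_l-g(\mu_l)c_l\}|\to0.$$
Since $\mathcal N$ contains $e_1,\ldots,e_m$, the vector $g(\mu_l)c_l$ is real. Lemma 2 gives the asserted limit for the law of $(Y_0,S_0,\beta_1^Tz_0,\ldots,\beta_k^Tz_0)$, along a subsequence on which the inner products of the $\beta_l$ converge.

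For each $\theta$, symmetrization and contraction bound the expected difference between the empirical and population means of $e^{\mathrm iu^Tz_i+\mathrm i\theta Y_i}$ by $C(d/n)^{1/2}$, uniformly over bounded $u$. The empirical law therefore has the same limit. Second moments converge because $\|Z^TZ/n-I\|\to0$. ∎

*Proof of Theorems 1 and 2.* The remaining calculation is the usual one for finite rank perturbations (Benaych-Georges & Nadakuditi, 2011). Work with a realization from Proposition 1, along a subsequence on which each $\gamma_j$ converges in $[0,\infty]$. Put $\Gamma=\operatorname{diag}(\gamma_1,\ldots,\gamma_m)$. In all three cases, the sample score vectors are eigenvectors of
$$W+n^{-1}S\Gamma S^T,$$
with eigenvalues $\mu_j$ in the same order.

For $\mu>2$, apply Proposition 1 to $v=(\mu-W)^{-1}Sc$. This gives
$$n^{-1}S^T(\mu-W)^{-1}S\to g(\mu)I. \tag{A13}$$
Hence the spectral measure of $W$ at $Sc$ tends to $|c|^2$ times the semicircle law.

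The number of $\mu_j$ above $\mu$ equals the number of eigenvalues above one of
$$n^{-1}\Gamma^{1/2}S^T(\mu-W)^{-1}S\Gamma^{1/2}.$$
By (A13), these eigenvalues are $\gamma_jg(\mu)\{1+o(1)\}$. So $\mu_j\to\gamma+1/\gamma$ if $\gamma_j\to\gamma\in(1,\infty]$, and all other $\mu_j$ are at most $2+o(1)$.

Take any sequence of components $j$, with score vector $v$. Put $\alpha=S^Tv/n$ and $c=\Gamma\alpha$, so that $(\mu_j-W)v=Sc$. Along a subsequence, $\mu_j$ tends to a limit $\mu$.

If $\mu=\infty$, then $\mu_j/\gamma_j\to1$ by Weyl's inequality, and $v=Sc/\mu_j+o(1)$. It follows that $v=S\alpha+o(1)$, $|\alpha|\to1$ and $\alpha=\Gamma\alpha/\gamma_j+o(1)$.

If $\mu$ is finite, then $c$ is bounded, and we may assume that it converges. Proposition 1 gives $\alpha\to g(\mu)c$. There are three possibilities.

- If $\mu>2$, then $1=\|v\|_n^2\to-g'(\mu)|c|^2$. Hence $|\alpha|^2\to-g(\mu)^2/g'(\mu)=1-\gamma^{-2}$. The identity $c=\Gamma\alpha$ forces the $l$th coordinate of $\alpha$ to vanish in the limit unless $\gamma_l\to\gamma$.
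- If $|\mu|\le2$, then $\|(\mu+\mathrm i\eta-W)^{-1}Sc\|_n\le1+o(1)$ for every $\eta>0$. The function $(\mu-x)^{-2}$ is not integrable against the semicircle law, so $c\to0$.
- If $\mu<-2$, then $g(\mu)<0$ while $c^T\alpha\ge0$. Again $c\to0$.

This proves (3) and the second part of (2).

Finally, take any sequence of lists $J$. Apply Proposition 1 jointly to the components with finite limiting $\mu$, and use $v=S\alpha+o(1)$ for the others. Along a subsequence, $A_J\to A$ and $\hat P_J$ converges in $d_2$ to the law of $(Y_0,S_0,AS_0+N)$, with $N$ centred normal and independent of $(Y_0,S_0)$. The score vectors are orthonormal for $\langle\cdot,\cdot\rangle_n$, so $N$ has covariance $I-AA^T$. Thus $P_J$ has the same limit. Taking $J$ to attain the maximum in (2) completes the proof. ∎
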